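# When Does Contrastive Learning Learn to Denoise? A Sharp Threshold for Trained Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the contrastive objective itself make a ReLU network extract sparse features from dense noise? Or must the network be told where to put its thresholds? Wen and Li proved that contrastive learning with random masks recovers the dictionary of a sparse coding model. Their algorithm raises the biases by hand, and they left the case of trained biases open.

We show that their theorem does not extend to trained nonnegative biases, and we locate the boundary of this failure. Let $d$ be the number of sparse features and $\lambda=d^{-\gamma}$ the weight decay. For $1<\gamma<3/2$, which contains their whole range, **every global minimizer of every width $m\ge d$ is exactly linear**, and linear probes perform at chance. Gradient descent also keeps all biases at zero, while reaching a nearly optimal objective. The exponent $3/2$ is sharp. For $3/2<\gamma<2$, **every global minimizer has sparse features and removes the noise**, with no bias schedule.

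## 1 Introduction

Wen and Li [1] gave one of the first end-to-end analyses of feature learning by a nonlinear contrastive learner. Their data have the form $x=Mz+\xi$, with a sparse code $z$ and dense Gaussian noise $\xi$. Two complementary masks make the noise independent across a positive pair, an effect they call *feature decoupling*. They prove that each neuron ends up aligned with a few columns of $M$, and that a linear probe then solves tasks that depend on $z$.

Two kinds of noise have to be removed for this to work. Noise orthogonal to the dictionary disappears once the weights lie in the span of $M$. Noise inside that span is still stronger than the signal, and no linear map can remove it. The network removes it by thresholding, so everything depends on the biases. In [1] the biases follow a prescribed schedule. The schedule is presented as a simplification of the proof, and the analysis of trained biases is left open [1, footnotes to Sections 2.2 and A.2].

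> **Fundamental Questions**
>
> 1. If the biases are optimized along with the weights, does contrastive learning still find the sparse features?
> 2. When does the contrastive objective prefer a denoising network to a linear one?

### 1.1 Our Contributions

We use the data model, network, augmentation and loss of [1], and treat the biases as nonnegative trainable parameters. The positive theorem of [1] takes $\lambda$ between $d^{-1.499}$ and $d^{-1.001}$.

**Theoretical results.** Write $\lambda=d^{-\gamma}$.

1. **For $1<\gamma<3/2$, all global minimizers are linear** (Theorem 3.2). Every linear probe has trivial regression error and classification accuracy at most $1/2+o(1)$. More width or a better optimizer cannot help.
2. **In the same range, trained biases never leave zero** (Theorem 3.3). This holds at the width of [1], over its entire time horizon, and for every bias learning rate. No neuron aligns with a sparse feature.
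3. **For $3/2<\gamma<2$, all global minimizers denoise** (Theorem 3.5). Their thresholds exceed the noise level by a factor of order $\sqrt{\log d}$, their neurons concentrate on boundedly many atoms, and a linear map recovers $z$.

One comparison explains both sides.

> **The Cost of Shrinkage**
>
> A bias large enough to remove the noise also shrinks the signal, and restoring the signal costs about $\lambda\sqrt d$ in weight decay. Leaving the noise in place costs only about $1/d$ in contrastive loss. The objective denoises when the first cost is the smaller one.

### 1.2 Related Work

**Contrastive learning of sparse features.** Prescribed bias schedules were used earlier by Allen-Zhu and Li [2]. Liao et al. [3] extend the analysis of [1] to imbalanced data and attention layers. The closest result on global minimizers is due to Pokle et al. [4], who prove recovery for noiseless one-sparse data and a network without biases. Xing et al. [5] restrict the thresholds to a range that screens out noise, and find nearly optimal networks in that class whose neurons mix features. Saunshi et al. [6] show that the loss value alone does not determine downstream performance. Tian [7] studies homogeneous activations, which have no threshold. To our knowledge, no earlier work determines the optimal or the trained biases in the noisy model.

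**Learning thresholds.** That soft thresholding shrinks the signal is classical [8], and Konda et al. [9] discuss the harm that biases can do in autoencoders. Ahn et al. [10] show, for a simplified supervised model, that learning a threshold requires a large step size. Our obstruction is present at the global optimum. For sign autoencoders, Kögler et al. [11] prove that gradient descent can ignore sparsity, and give evidence for a phase transition by comparing two candidate solutions. We prove a transition among all networks in the class.

**Convex formulations.** We borrow two standard ideas. One is to certify optimality by testing single neurons [12, 13]. The other is to write the contrastive loss as an entropy-regularized maximum over weights on the candidates, as in [14]. The new work is to construct and verify the certificates.

## 2 Problem Setup

**Notations.** Asymptotics are for $d\to\infty$, and tildes hide powers of $\log d$. "With high probability" (w.h.p.) means with probability $1-d^{-\omega(1)}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

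### 2.1 Data Distribution

**Definition 2.1** (sparse coding model [1]). A sample is $x=Mz+\xi\in\mathbb R^{d_1}$, where:

- $M\in\mathbb R^{d_1\times d}$ has orthonormal columns $M_j$, called *atoms*, with $\|M_j\|_\infty=\tilde O(d_1^{-1/2})$;
- the $z_j\in\{-1,0,1\}$ are i.i.d. and symmetric, with $p:=\Pr(z_j\ne0)=\Theta(\log\log d/d)$;
- $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $z$, with $\sigma^2=\Theta(\sqrt{\log d}/d)$.

We take $d^{C_*}\le d_1\le\mathrm{poly}(d)$ for a sufficiently large absolute constant $C_*$.

### 2.2 Learner Network and Contrastive Learning Algorithm

The network is $f(x)=\big(h_{b_i}(\langle w_i,x\rangle)\big)_{i\le m}$, where
$$h_b(t)=\mathrm{ReLU}(t-b)-\mathrm{ReLU}(-t-b),\qquad b\ge0 .$$
Thus $h_b$ is the soft threshold and $h_0$ is the identity. The matrix $W$ has rows $w_i$.

**Definition 2.2** (views and objective). A mask $P$ is a diagonal matrix with i.i.d. uniform $\{0,1\}$ entries. A sample $x$ gives the anchor $x^+=2Px$ and the positive $x^0=2(I-P)x$. The negatives $x^1,\dots,x^N$ are independent copies of $x^+$. With $K_k=\langle f(x^+),f(x^k)\rangle$,
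$$\mathrm{Obj}(f)=\mathbb E\Big[-K_0+\tau\log\sum_{k=0}^Ne^{K_k/\tau}\Big]+\frac\lambda2\sum_i\|w_i\|^2 .$$
We assume $d\le N\le\mathrm{poly}(d)$, $1\le\tau\le\mathrm{polylog}(d)$ and $\lambda=d^{-\gamma}$. The exponent $\gamma$ may vary with $d$ inside a compact subset of the interval stated in each theorem.

**Remark 2.3.** Wen and Li leave the negatives unmasked for simplicity and note that masking them is also possible [1, Remark 2.4]. We mask them, so that the positive cannot be recognized by its noise level. Our lower bound for gradient descent covers both conventions.

**Training algorithm.** Initialize $w_i\sim\mathcal N(0,\sigma_0^2I)$ with $1/\mathrm{poly}(d)\le\sigma_0\le1/d_1$, and $b_i=0$. As in [1], gradients pass only through the anchor, and the biases are frozen during an initial stage. That stage may end at any iteration $T_1$ by which every $\|w_i\|$ has doubled. From then on we replace the manual schedule by projected gradient steps:
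$$w_i\leftarrow w_i-\eta\nabla_{w_i}\mathrm{Obj},\qquad b_i\leftarrow\max\{0,\ b_i-\eta_b\,\partial_{b_i}\mathrm{Obj}\}.$$
Here $0<\eta\le1$, and $\eta_b>0$ is arbitrary.

## 3 Main Results

We evaluate representations on the tasks of [1].

**Definition 3.1** (downstream tasks). Fix $w^\star\in\mathbb R^d$ with all $|w^\star_j|=\Theta(1)$. The label of an unmasked sample is $y=\langle w^\star,z\rangle$ for regression, and its sign for classification. The sign of zero is a fair coin. A *probe* predicts with a linear function of $f(x)$, or with its sign.

### 3.1 Above the Threshold: The Network Is Linear

**Theorem 3.2** (global minimizers are linear). *Let $1<\gamma<3/2$ and let $d$ be large. For every $m\ge d$, each neuron with $w_i\ne0$ in each global minimizer of $\mathrm{Obj}$ satisfies*
$$b_i=0\qquad\text{and}\qquad\|(I-MM^\top)w_i\|\le d^{-10}\|w_i\| .$$

The second conclusion says that feature decoupling works: the masks eliminate the directions outside the dictionary. The first says that nothing is thresholded. Training leads to the same outcome.

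**Theorem 3.3** (trained biases stay at zero). *Let $1<\gamma<3/2$ and $m=d^{1.01}$. W.h.p. over the initialization, the following hold for all $t\le d^{1.99}/\eta$.*

*(a) All biases are zero. For $t\ge T_1$, $\ \partial_{b_i}\mathrm{Obj}\ge\tilde\Omega(\lambda\sqrt d)\|w_i\|$.*

*(b) $|\langle w_i,M_j\rangle|\le\tilde O(d^{-0.01})\|w_i\|$ for all $i,j$.*

*(c) If $t\ge d^{1.01}/\eta$, then $\mathrm{Obj}(f_t)\le\min\mathrm{Obj}+d^{-\Omega(1)}$.*

*This remains true if each neuron's gradient has an error of norm at most $\|w_i\|/d_1$, as in the large-batch SGD of [1]. Parts (a) and (b) also hold with unmasked negatives.*

**Corollary 3.4** (downstream performance). *For the networks of Theorems 3.2 and 3.3 and every $w^\star$, every probe has squared error at least $(1-o(1))\mathbb Ey^2$ and classification accuracy at most $1/2+o(1)$.*

With the manual schedule, the corresponding guarantees are $o(1)$ and $1-o(1)$ [1, Corollary 3.5].

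### 3.2 Below the Threshold: The Network Denoises

**Theorem 3.5** (global minimizers recover the sparse features). *Let $3/2<\gamma<2$. There is a constant $c_1>0$ such that, for large $d$ and every $m\ge d$, every global minimizer has the following properties.*

*(a) (Thresholds.) Draw a neuron $i$ with probability proportional to $\|w_i\|^2$. Then $b_i/\|w_i\|\ge c_1\sigma\sqrt{\log d}$ with probability at least $1-d^{-c_1}$, and $\mathbb E\min\{b_i/\|w_i\|,1\}=O(\sigma\sqrt{\log d})$.*

*(b) (Sparse features.) For $\alpha\in[d^{-c_1},1]$, let $\mathcal N_i=\{j:|\langle w_i,M_j\rangle|>\alpha\|w_i\|\}$, so that $|\mathcal N_i|\le\alpha^{-2}$. Then*
$$\sum_i\sum_{j\in\mathcal N_i}\langle w_i,M_j\rangle^2\ge(1-O(\alpha))\sum_i\|w_i\|^2 .$$
*All but $d^{1-c_1}$ atoms satisfy $\sum_i\langle w_i,M_j\rangle^2=(\gamma+o(1))\tau\log d$.*

*(c) (Denoising.) $\mathbb E\|f(x)-WMz\|^2\le d^{-c_1}$. Moreover, some matrix $B$ with $\|B\|\le1$ satisfies $\mathbb E\|Bf(x)-z\|^2\le d^{-c_1}$.*

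**Corollary 3.6** (downstream performance). *Fix such a minimizer and the magnitudes $|w^\star_j|$. For a $1-o(1)$ fraction of the sign patterns of $w^\star$, there is a probe with squared error $o(1)$ and classification accuracy $1-o(1)$.*

## 4 Proof Intuition: The Cost of Shrinkage

**Why does the loss tolerate noise that ruins the probe?** Take $\tau=1$. A linear network has logits $\beta\langle z+n,z'+n'\rangle$, with $\beta\approx\log d$ and independent noises $n,n'\in\mathbb R^d$. The noise perturbs each logit by a centered term of variance $\tilde O(1/d)$, so it adds only $\tilde O(1/d)$ to the loss. A probe instead sums all $d$ noise coordinates. Their total variance $d\sigma^2$ exceeds the signal variance $dp$.

**What does a threshold cost?** A neuron $\sqrt\beta\,h_b(\langle M_j,x\rangle)$ loses a fraction $b$ of its signal. Compensating on all atoms costs about $\lambda\beta db$. Denoising needs $b\gtrsim\sigma\approx d^{-1/2}$, so the two costs balance at $\lambda\approx d^{-3/2}$.

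**From two candidates to all networks.** A wide network could mix features and thresholds in many ways. To exclude this, we fix a randomized rule for guessing the positive among the $N+1$ candidates. The objective then splits into a constant, a relative entropy, and one term per neuron. We choose the rule so that each neuron pays for any bias, and pays more if it also mixes many atoms.

Above the threshold, the rule is the softmax of the best linear network. Below it, the rule sees a clean anchor and noisy candidates. The second rule accounts for the noise on active coordinates, which thresholding leaves in place.

## 5 Conclusion and Discussion

In the parameter range of [1], the bias schedule supplies a preference for denoising that the contrastive objective lacks. The objective acquires that preference when the weight decay falls below $d^{-3/2}$.

Our results are asymptotic, so they do not conflict with the finite experiments mentioned in [1] in which the biases grew. We have not treated the critical window $\lambda=d^{-3/2+o(1)}$, normalized representations, or negative biases, for which the activation is no longer a threshold. Whether gradient descent reaches the minimizers of Theorem 3.5 remains open.

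---

# Appendix: Complete Proofs

## A Proof Overview

Appendix B replaces the masks by Gaussian noise and collects elementary estimates. Appendix C constructs the certificates and proves Theorem 3.2. Appendices D, E and F prove Theorem 3.3, Theorem 3.5 and the corollaries.

### A.1 Preliminaries and Notations

Dividing all parameters by $\sqrt\tau$ reduces both the objective and the updates to the case $\tau=1$, which we now assume. Put
$$\mu=\lambda/2,\qquad\epsilon=d^{-1/2},\qquad s^2=2\sigma^2,\qquad\mathrm{clip}_b(t)=t-h_b(t),\qquad\bar b=\min\{b,1\}.$$
The code of $x^k$ is $z^k$, so $z^0=z$. W.h.p. all codes have $\tilde O(1)$ nonzero entries. For a unit vector $w$ we write $\omega=M^\top w$ and $w_\perp=w-M\omega$. The letter $Z$ denotes a standard Gaussian.

A quantity is *tiny* if it is at most $d^{O(1)}d_1^{-\Omega(1)}$, with absolute exponents. We choose $C_*$ so that every tiny quantity below is at most $d^{-20}$.

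All random variables below have polynomially bounded moments. We therefore drop events of probability $d^{-\omega(1)}$ from expectations without comment. For an expression with a factor $\mathrm{clip}_b$, the dropped part is $\bar b\,d^{-\omega(1)}$.

### A.2 A Decomposition of the Objective

A *rule* is a random probability vector $\ell=(\ell_0,\dots,\ell_N)$. The network's own rule $\ell^f$ is the softmax of $(K_k)$. The *gain* of a neuron with unit weight $w$ is
$$\mathcal G_\ell(w,b)=\mathbb E\Big[h_b(\langle w,x^+\rangle)\sum_k\ell_k\big(h_b(\langle w,x^0\rangle)-h_b(\langle w,x^k\rangle)\big)\Big].$$
Write $(\hat w_i,\hat b_i)=(w_i,b_i)/\|w_i\|$, and omit neurons with $w_i=0$. With $\mathrm{Ent}$ denoting entropy, the identity $\log\sum_ke^{K_k}=\sum_k\ell_kK_k+\mathrm{Ent}(\ell)+\mathrm{KL}(\ell\|\ell^f)$ gives, for every rule,
$$\mathrm{Obj}(f)=\mathbb E\,\mathrm{Ent}(\ell)+\mathbb E\,\mathrm{KL}(\ell\|\ell^f)+\sum_i\|w_i\|^2\big(\mu-\mathcal G_\ell(\hat w_i,\hat b_i)\big).\tag{A.1}$$

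A network that is no worse than $f=0$ has $\sum_i\|w_i\|^2\le\log(N+1)/\mu\le d^3$. So tiny errors in the gains sum to a tiny error at every width. This bound also gives the existence of minimizers, because a neuron whose bias tends to infinity can be replaced by zero.

## B Some Technical Lemmas

### B.1 From Masks to Gaussian Views

**Lemma B.1.** *One can define i.i.d. vectors $n,n^0,\dots,n^N\sim\mathcal N(0,s^2I_d)$, independent of the codes and masks, with the following property. Put $u=z+n$ and $v^k=z^k+n^k$. For each unit $w$, the pre-activations $\langle w,x^+\rangle$ and $\langle w,x^k\rangle$ differ w.h.p. by tiny amounts from*
$$U=\langle\omega,u\rangle+\zeta,\qquad V_k=\langle\omega,v^k\rangle+\zeta_k .$$
*Given the codes, the masks and the $n$'s, the $\zeta$'s are independent centered Gaussians. A view with mask $P$ has variance $2s^2\|Pw_\perp\|^2$ for its $\zeta$.*

*Proof.* Consider a view $2P(Mz+\xi)$ and put $Q=2P-I$. For a fixed unit vector $y$, Hoeffding's inequality gives
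$$\|M^\top Qy\|=\tilde O(\sqrt{d/d_1})\quad\text{w.h.p.}\tag{B.1}$$
Hence $\langle w,2PMz\rangle-\langle\omega,z\rangle$ is tiny, and so is $\|\Sigma-I\|$ for $\Sigma=2M^\top PM$.

Given the masks, the noise vectors $2P\xi\sim\mathcal N(0,2s^2P)$ of all views are independent, because the two positive masks are disjoint. Set $n=\Sigma^{-1/2}M^\top2P\xi$. Gaussian regression gives $\langle w_\perp,2P\xi\rangle=\langle r,n\rangle+\zeta'$, where $\zeta'$ is independent of $n$ and $r=\Sigma^{-1/2}M^\top Qw_\perp$ is tiny. Put $\zeta=\zeta'+\langle r,n'\rangle$ for a fresh copy $n'$ of $n$. If $\|\Sigma-I\|>1/2$, draw $n$ and $\zeta$ afresh. ∎

### B.2 Three Rules

For $0\le\beta\le3\log d$, let $\ell^{(0)},\ell^{(1)},\ell^{(2)}$ be the softmax rules with logits
$$\beta\langle z,z^k\rangle,\qquad\beta\langle z,v^k\rangle,\qquad\beta\langle u,v^k\rangle,$$
and let $F_0,F_1,F_2$ be their contrastive losses. We write $\kappa,\kappa'$ for indices drawn independently from the rule under discussion.

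The joint law of codes, noises and indices is invariant under simultaneous signed permutations of the $d$ coordinates. We refer to this as *symmetry*. It implies that $\mathbb E[z^\kappa z^{\kappa\top}]$ is $\tilde O(1/d)$ times the identity. Under $\ell^{(r)}$ it also gives a scalar $q_r(\beta)$ with
$$\mathbb E[u(v^0-v^\kappa)^\top]=q_r(\beta)I,\qquad F_r(\beta)=\mathbb E\,\mathrm{Ent}(\ell^{(r)})-\beta d\,q_r(\beta).\tag{B.2}$$

If a rule $\ell$ has logits $\beta\langle z,z^k\rangle+\Delta_k$ with all $|\Delta_k|\le1$, then
$$\ell_k=\ell^{(0)}_k\big(1+\Delta_k-\overline\Delta+O(\Delta_k^2+\overline{\Delta^2})\big),\tag{B.3}$$
where bars denote averages under $\ell^{(0)}$. In particular, w.h.p. $\ell^{(1)}_k$ and $\ell^{(2)}_k$ both equal $(1\pm\tilde O(\epsilon))\ell^{(0)}_k$.

Split the support of $z$ into the coordinates $\mathcal K,\mathcal D,\mathcal F$ that $z^\kappa$ keeps, drops to zero, and flips. Then $dq_0=\mathbb E[|\mathcal D|+2|\mathcal F|]$ under $\ell^{(0)}$.

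**Lemma B.2.** *In (a) and (b), probabilities are taken under $\ell^{(0)}$.*

*(a) For codes $y,y'$ with at most two nonzero entries, the event $\{z=e_j,\ z^\kappa=y,\ z^{\kappa'}=y',\ \kappa\ne\kappa',\ \kappa,\kappa'\ge1\}$ has probability at least*
$$\tilde\Omega\Big(p^{1+\|y\|_0+\|y'\|_0}\,e^{\beta(y_j+y'_j)}\,(1+pe^\beta)^{-2}\Big).$$

*(b) $\mathbb E|\mathcal F|\le p\,\mathbb E|\mathcal D|$, and $\tilde\Omega(\min\{1/d,e^{-\beta}\})\le\Pr(z=e_1,z^\kappa=0)\le q_0\le5e^{-\beta}$.*

*(c) $q_1=(1+o(1))q_0\pm\tilde O(d^{-2})$ and $q_2=q_0\pm\tilde O(d^{-3/2})$.*

*Proof.* (a) A code $y$ with at most two nonzero entries has probability $\tilde\Omega(p^{\|y\|_0})$. Condition on $z=e_j$ and on the codes of two specified negatives. The softmax denominator then has mean at most $3e^\beta+N(1+pe^\beta)=O(N)(1+pe^\beta)$. Apply Jensen's inequality to its inverse square and sum over the $N(N-1)$ pairs.

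(b) Fix $k\ge1$ and all code entries except $z^k_1$, with $z_1\ne0$. Let $l_-,l_0,l_+$ be the values of $\ell^{(0)}_k$ when $z_1^k$ equals $-z_1,0,z_1$. No logit exceeds that of the positive, so passing from $0$ to $z_1$ at most doubles the denominator. Thus $l_-\le l_0\le2e^{-\beta}l_+$. Averaging and summing over $k$ gives
$$\Pr(1\in\mathcal F)\le p\Pr(1\in\mathcal D),\qquad\Pr(1\in\mathcal D)\le\frac{4e^{-\beta}}p\Pr(1\in\mathcal K)\le4e^{-\beta}.$$
For the lower bound, use (a) with $y=0$ and $y'\in\{0,e_1\}$.

(c) Use the multiplicative comparison with $\ell^{(0)}$. For $q_2$, the integrand $\langle u,v^0-v^k\rangle$ is $\tilde O(1)$. For $q_1$, the term $\langle z,z-z^k\rangle$ is nonnegative, while $\langle z,n^0-n^k\rangle$ is $\tilde O(\epsilon)$ and has mean zero under $\ell^{(0)}$. ∎

**The reference rule.** If $\gamma<3/2$, let $\ell^*=\ell^{(2)}$ and choose $\beta$ with $q_2(\beta)=\mu$. If $3/2<\gamma<2$, let $\ell^*=\ell^{(1)}$ and choose $\beta$ with $q_1(\beta)=\mu$. By Lemma B.2 and continuity, such a $\beta$ exists in $[\log d,3\log d]$, and
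$$q_0(\beta)=(1+o(1))\mu,\qquad e^{-\beta}=\tilde\Theta(\mu).\tag{B.4}$$
Appendices C and E use this value of $\beta$.

### B.3 The Smoothed Activation

Fix a unit $w$ and $b\ge0$. Define
$$c(t)=\mathbb E\,\mathrm{clip}_b(t+\langle\omega,n\rangle+\zeta),\qquad g(t)=t-c(t),\qquad\rho(t)=t\,c(t).$$
So $g$ is the mean response to a signal $t$, and $c$ is the part lost to shrinkage. Put
$$R=\sum_j\rho(\omega_j),\qquad\Pi(w,b)=\|w_\perp\|^2+R .$$

The function $c$ is an average, over the mask, of the functions $c_\varsigma(t)=\mathbb E\,\mathrm{clip}_b(t+\varsigma Z)$ with $s\|\omega\|\le\varsigma\le\sqrt2s$. The derivative $c'_\varsigma(t)=\Pr(|t+\varsigma Z|\le b)$ is even and nonincreasing in $|t|$. Hence $c$ and $g$ are odd, nondecreasing and 1-Lipschitz, and $c$ is concave on $[0,\infty)$.

**Lemma B.3.** *For all $t,y$, and with $\omega\ne0$ in (b) and (c):*

*(a) $|c(t+y)-c(t)|\le2c(|y|)$. If $t\ge0$, then $c(t+y)+c(t-y)\le2c(t)$.*

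*(b) $y\,(c(t+y)-c(t-y))\ge2\rho(y)\big(1-|t|/(s\|\omega\|)\big)$.*

*(c) $|c(t+y)+c(t-y)-2c(t)|\le O\big(\rho(y)/(s\|\omega\|)\big)$.*

*(d) $\Pi\ge\bar b/2$, and $\mathbb E\rho\big(\sum_j|\omega_jz_j|\big)=\tilde O(R/d)$.*

*Proof.* For (a)–(c) it suffices to treat $c=c_\varsigma$ and $y\ge0$.

(a) Among intervals of a given length, the centered one has the largest increment of $c$. This proves the first claim, and the second when $y>t$. For $y\le t$, use concavity.

(b) The function $\phi(x)=\mathrm{clip}_b(x+y)-\mathrm{clip}_b(x-y)$ is even and nonnegative. Therefore
$$c(t+y)-c(t-y)=e^{-t^2/2\varsigma^2}\,\mathbb E[\phi(\varsigma Z)\cosh(tZ/\varsigma)]\ge2e^{-t^2/2\varsigma^2}c(y).$$
Now use $e^{-x^2/2}\ge1-|x|$.

(c) If $y\ge\varsigma$, use (a) and $c(y)\le\rho(y)/\varsigma$. Otherwise put $r=\min\{1,b/\varsigma\}$. Then $|c''|=O(r/\varsigma)$ everywhere, and $c'=\Omega(r)$ on $[0,\varsigma]$. So the second difference is $O(ry^2/\varsigma)$, while $\rho(y)=\Omega(ry^2)$.

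(d) Concavity gives $\rho(\omega_j)\ge c(1)\omega_j^2$, and $c(1)\ge\bar b/2$ because $s\to0$. Concavity also gives $\rho(kt)\le k^2\rho(t)$ for $k\ge1$. Hence $\rho(\sum_j|\omega_jz_j|)\le\|z\|_0^2\sum_j|z_j|\rho(\omega_j)$, and we take expectations. ∎

Applying (a) to $c_\varsigma$ with a Gaussian $y$ shows that $c_\varsigma(t)$ is nonincreasing in $\varsigma$ for $t\ge0$.

## C Global Minimizers Above the Threshold

### C.1 Every Bias Loses Gain

Write $h=h_b$ and $\mathrm{clip}=\mathrm{clip}_b$. The gain lost to the bias is $\mathrm{Def}_\ell=\mathbb E\sum_k\ell_k\Psi_k$, where
$$\begin{aligned}\Psi_k&=U(V_0-V_k)-h(U)\big(h(V_0)-h(V_k)\big)\\&=\mathrm{clip}(U)(V_0-V_k)+h(U)\big(\mathrm{clip}(V_0)-\mathrm{clip}(V_k)\big).\end{aligned}$$
By Lemma B.1 and (B.2),
$$\mu-\mathcal G_{\ell^*}(w,b)=\mu\|w_\perp\|^2+\mathrm{Def}_{\ell^*}\pm\text{tiny}.\tag{C.1}$$
If $\omega=0$, then $\mathrm{Def}$ vanishes for all three rules. We assume $\omega\neq0$ in the next two proofs.

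**Lemma C.1** (cost of shrinkage). *For $\ell\in\{\ell^{(0)},\ell^{(1)}\}$, uniformly over unit $w$ and $b\ge0$,*
$$\mathrm{Def}_\ell\ge\Omega(\mu)R-o(\mu)\bar b .$$

*Proof.* Put $a=\langle\omega,z\rangle$, $\tilde a=\langle\omega,z^\kappa\rangle$ and $\nu=\beta s^2=\tilde O(1/d)$. Since $\Psi_0=0$, only $\kappa\ge1$ contributes.

*Step 1: integrate out the noise.* Condition on the codes, the masks and $\kappa$. Then $U$ is independent of $(V_0,V_\kappa)$. For each $k$, $\log\ell_\kappa$ is $\beta$-Lipschitz in $\langle z,n^k\rangle$. So conditioning on $\kappa$ multiplies the Gaussian density of $\langle\omega,n^k\rangle$ by a factor whose logarithm is $(\beta|a|/\|\omega\|^2)$-Lipschitz. By monotone likelihood ratio, this variable lies stochastically between the two laws $\mathcal N(\pm\nu|a|,s^2\|\omega\|^2)$.

Suppose $a\ge0$; the other case is symmetric. Let $\varsigma,\varsigma_0$ be the noise scales of $U,V_0$. By concavity, the conditional mean of $h(U)\,\mathrm{clip}(V_0)$ is at least $(1-\nu)g_\varsigma(a)c_{\varsigma_0}(a)$, where $g_\varsigma(t)=t-c_\varsigma(t)$.

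The two masks are complementary, so $\varsigma^2+\varsigma_0^2$ is constant. Both factors are therefore nondecreasing in $\varsigma$. Chebyshev's association inequality bounds the mask average below by $(1-\nu)g(a)c(a)$. The mask of $V_\kappa$ is independent of these two. Applying the stochastic bounds to the other terms gives
$$\mathrm{Def}_\ell\ge\mathbb E[\mathbb 1_{\kappa\ge1}\Xi]-3\nu\,\mathbb E\rho(a),\qquad\Xi=c(a)(a-\tilde a)+g(a)\big(c(a)-c(\tilde a+\nu a)\big).$$

*Step 2: discard irregular selections.* Let $\mathcal T=\mathrm{supp}(z^\kappa)\setminus\mathrm{supp}(z)$. Given $\kappa$ and the sizes of $\mathcal K,\mathcal D,\mathcal F,\mathcal T$, symmetry makes these uniformly random disjoint sets, carrying independent uniform signs.

Call a selection with $\kappa\ge1$ *regular* if $\mathcal F=\emptyset$ and $|\mathcal K|,|\mathcal D|\le C_0$. We have
$$\Pr(\kappa\ge1,|\mathcal K|>C_0)\le N\,\tilde O(1/d)^{C_0},\qquad\Pr(|\mathcal D|>C_0)\le2Ne^{-\beta C_0}.$$
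Both are below $d^{-10}$ for a large constant $C_0$. By Lemma B.2(b), irregular selections have probability $\tilde O(\mu)$. Moreover $|\Xi|\le\tilde O(\bar b)(|a|+|\tilde a|)$, and given the sizes, $\mathbb E(|a|+|\tilde a|)=\tilde O(\epsilon)$. So they contribute $\tilde O(\epsilon\mu\bar b)$.

*Step 3: bound the regular selections.* Write $a=A+Y$ and $\tilde a=A+S$, where $A,Y,S$ are the contributions of $\mathcal K,\mathcal D,\mathcal T$.

Replace $c(\tilde a+\nu a)$ by $c((1+\nu)A+S)$. The error is at most $\nu c'(0)|a||Y|$. Here $c'(0)\le\min\{1,b/(s\|\omega\|)\}$, $\ \Pr(\mathcal D\ne\emptyset)=O(d\mu)$, and $\mathbb E|a||Y|=O(\|\omega\|^2/d)$ given regular sizes. So the expected error is again $\tilde O(\epsilon\mu\bar b)$.

Now fix $A$, say $A\ge0$, and average over the signs of $Y$ and $S$. By Lemma B.3(b), the first term of $\Xi$ averages to at least $\rho(Y)(1-A/(s\|\omega\|))$.

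For the second term, the average of $g(A\pm Y)$ lies in $[0,A]$. By Lemma B.3(a) and concavity, the average of $c((1+\nu)A\pm S)$ is at most $(1+\nu)c(A)$. So the second term averages to at least
$$\mathbb E_\pm\big[g(A\pm Y)(c(A\pm Y)-c(A))\big]-\nu\rho(A)\ \ge\ g(A)\,\mathbb E_\pm\big[c(A\pm Y)-c(A)\big]-\nu\rho(A).$$
The inequality holds because $g$ and $c$ are both nondecreasing. By Lemma B.3(c), the two terms together are at least
$$\rho(Y)\Big(1-O\Big(\frac{|A|}{s\|\omega\|}\Big)\Big)-\nu\rho(A).$$

Given the sizes, the set $\mathcal D$ and its signs, $\mathbb E|A|=O(\|\omega\|/\sqrt d)$. Since $s\sqrt d\to\infty$, the bracket averages to $1-o(1)$.

For each $j\in\mathcal D$, we have $|Y|\ge|\omega_j|$ for at least half of the sign choices. Hence $\mathbb E\rho(Y)\ge R/(2d)$ on regular selections with $\mathcal D\ne\emptyset$. These have probability $\Omega(d\mu)$, by (B.4) and Step 2. The main term is therefore $\Omega(\mu)R$.

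Finally, Lemma B.3(d) bounds $\nu\mathbb E\rho(a)$ and $\nu\mathbb E\rho(A)$ by $\tilde O(d^{-2})R$. This is $o(\mu)R$ because $\gamma<2$. ∎

**Lemma C.2** (benefit of denoising). $|\mathrm{Def}_{\ell^{(2)}}-\mathrm{Def}_{\ell^{(0)}}|\le\tilde O(d^{-3/2})\,\bar b$.

*Proof.* Apply (B.3) with $\Delta_k=\beta(\langle n,z^k\rangle+\langle z,n^k\rangle+\langle n,n^k\rangle)=\tilde O(\epsilon)$. Let $[y]$ denote the component of $y$ along $\omega/\|\omega\|$, and put $y_k=|[z]|+|[z^k]|+\epsilon$. W.h.p. $|\Psi_k|\le\tilde O(\bar b\,y_k)$. By symmetry, $\mathbb E\sum_k\ell^{(0)}_ky_k^2=\tilde O(\epsilon^2)$. So the quadratic remainder contributes $\tilde O(\epsilon^3\bar b)$.

For the linear term, note that $\Psi_k$ and $\ell^{(0)}$ do not depend on the components of the $n$'s orthogonal to $\omega$. Integrating these out replaces $\Delta_k$ by
$$\beta\big([n][z^k]+[z][n^k]+[n][n^k]\big)=\tilde O(\epsilon y_k).$$
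By Cauchy–Schwarz, the linear term is at most $\tilde O(\epsilon\bar b)\,\mathbb E\sum_k\ell_k^{(0)}y_k^2=\tilde O(\epsilon^3\bar b)$. ∎

When $\gamma<3/2$, the error in Lemma C.2 is $o(\mu)\bar b$. Combining (C.1), the two lemmas and $\Pi\ge\bar b/2$ gives our certificate on both sides of the threshold:
$$\mu-\mathcal G_{\ell^*}(w,b)\ge\Omega(\mu)\,\Pi(w,b)-\text{tiny}.\tag{C.2}$$
Put $\Pi_i=\Pi(\hat w_i,\hat b_i)$. By (A.1), every global minimizer satisfies
$$\mathbb E\,\mathrm{KL}(\ell^*\|\ell^f)+\Omega(\mu)\sum_i\|w_i\|^2\Pi_i\ \le\ \min\mathrm{Obj}-\mathbb E\,\mathrm{Ent}(\ell^*)+\text{tiny}.\tag{C.3}$$

### C.2 Proof of Theorem 3.2

By Lemma B.1 and (B.2), the linear network $\sqrt\beta M^\top x$ has objective $\mathbb E\,\mathrm{Ent}(\ell^*)\pm\text{tiny}$. So the right side of (C.3) is tiny. By Pinsker's inequality, $\mathbb E\|\ell^f-\ell^*\|_1$ is tiny for every minimizer $f$.

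Fix a nonzero neuron and write $(w,b)=(\hat w_i,\hat b_i)$. The objective is stationary under scaling $(w_i,b_i)$, which means $\mathcal G_{\ell^f}(w,b)=\mu$. Hence $\mathcal G_{\ell^*}(w,b)\ge\mu-\text{tiny}$. By (C.2), $\Pi(w,b)$ is tiny, and so are $\|w_\perp\|$ and $b$. This holds however small $\|w_i\|$ is.

Suppose $b>0$, and reset this bias to zero. Let $\Psi'_k$ be $\Psi_k$ evaluated at the true pre-activations. Each logit changes by $\tilde O(\|w_i\|^2b)$. By Taylor's theorem, the objective changes by at most
$$-\|w_i\|^2\,\mathbb E\sum_k\ell^f_k\Psi'_k+\tilde O(\|w_i\|^4b^2).\tag{C.4}$$

Since $|\Psi_k'|=\tilde O(b)$, replacing $\ell^f$ by $\ell^*$ changes the expectation by $b\cdot\text{tiny}$.

Replacing $\Psi'_k$ by $\Psi_k$ has the same cost. Indeed, a clipped factor is unchanged unless one of $U,V_0,V_k$ lies within $b+\text{tiny}$ of zero, and then it changes by at most $2b$. This event has tiny total weight, because $\ell^*_k\le2\ell_k^{(0)}$ w.h.p. and these variables have density $O(1/s)$ given the codes.

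So the expectation in (C.4) is $\mathrm{Def}_{\ell^*}\pm b\cdot\text{tiny}$. Since $R\ge\|\omega\|^2c(1)\ge b/4$, Lemmas C.1 and C.2 show that it is $\Omega(\mu b)$. As $\|w_i\|^2b\le d^3b$ is tiny, (C.4) is negative. This contradicts minimality. ∎

## D The Learning Process with Trained Biases

Let $\gamma<3/2$. We analyze the trajectory with all biases held at zero, and then show that the bias updates never move them. Along this trajectory,
$$w_i\leftarrow w_i+\eta(\Gamma-\lambda I)w_i,\qquad\Gamma=\mathbb E\Big[x^+\Big(x^0-\sum_k\ell^f_kx^k\Big)^\top\Big].$$
Put $\mathbf X=WM$ and $W_\perp=W-\mathbf XM^\top$. In this appendix $\beta=\beta_t$ is defined by
$$\mathbf X^\top\mathbf X=\beta(I+\mathbf E),\qquad\operatorname{tr}\mathbf E=0 .$$
Let $\mathbf D$ be the diagonal part of $\mathbf E$.

**Induction Hypothesis D.1.** *For $t\le d^{1.99}/\eta$:*

1. *$e^{-\beta_t}\ge\lambda/20$ and $\beta_t\ge\frac12\max_{t'\le t}\beta_{t'}$;*
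2. *$\|\mathbf E\|\le d^{-0.004}$ and $\|\mathbf D\|\le\epsilon$;*
3. *$\|W_\perp\|\le d_1^{-1/4}$;*
4. *$\beta_t^{-1/2}M^\top w_i^{(t)}$ differs from its initial value by relative error $\tilde O(d^{-0.01})$;*
5. *$\|(I-MM^\top)w_i^{(t)}\|\le\|w_i^{(0)}\|+\|M^\top w_i^{(t)}\|$.*

### D.1 Gradient Computations

**Lemma D.2.** *Assume items 1–3.*

*(a) $\|M^\top\Gamma M-q_0(\beta)I+\beta\chi\mathbf D\|=\tilde O(d^{-2})$ for a scalar $0\le\chi\le O(p)$. If $e^\beta\ge d$, then $\chi=\tilde\Omega(\lambda)$.*

*(b) $\|(I-MM^\top)\Gamma\|\le\tilde O(\epsilon^3)\|W_\perp\|+\tilde O(\sqrt{d/d_1})$.*

*(c) $\|M^\top\Gamma(I-MM^\top)\|$ is tiny. It is also at most $\tilde O(d/d_1+\|W\|_F^2)$.*

*Proof.* (a) Up to tiny errors, we may use the Gaussian views and the logits $\beta u^\top(I+\mathbf E)v^k=\beta\langle z,z^k\rangle+\Delta_k$. W.h.p. $|\Delta_k|\le\tilde O(d^{-0.004})$, so (B.3) applies. Its constant term gives $q_0I$.

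For the remainder, draw $\kappa,\kappa'$ from $\ell^{(0)}$ and let $\mathcal I$ be the union of the supports of $z,z^\kappa,z^{\kappa'}$. For unit $a,a'\in\mathbb R^d$, w.h.p.
$$|\langle a,u\rangle\langle a',v^\kappa\rangle|\le\tilde O\Big(\epsilon^2+\sum_{j\in\mathcal I}(a_j^2+a_j'^2)\Big),\qquad\Delta_\kappa^2+\Delta_{\kappa'}^2\le\tilde O\Big(\epsilon^2+\sum_{j\ne l\in\mathcal I}\mathbf E_{jl}^2\Big).$$
By symmetry, any $r\le3$ specified coordinates all lie in $\mathcal I$ with probability $\tilde O(d^{-r})$. Each row of $\mathbf E$ has norm at most one. So the product of the two bounds has mean $\tilde O(d^{-2})$, which controls the remainder. We also obtain
$$\mathbb E\Delta_\kappa^2=\tilde O(\epsilon^2).\tag{D.1}$$

The linear term is $-\frac12\mathbb E[(\Delta_\kappa-\Delta_{\kappa'})\,u(v^\kappa-v^{\kappa'})^\top]$. Put $y=z^\kappa-z^{\kappa'}$ and integrate out the noise. Every term containing a noise variance has norm $\tilde O(d^{-2})$, because $\mathbb Euu^\top$ and $\mathbb Eyy^\top$ have norm $\tilde O(1/d)$. What remains is
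$$-\tfrac\beta2\,\mathbb E[(z^\top\mathbf Ey)\,zy^\top].$$
By symmetry, its off-diagonal part is $-\frac\beta2\mathbb E[z_1^2y_2^2+z_1y_1z_2y_2]\,(\mathbf E-\mathbf D)$, which has norm $\tilde O(d^{-2})$. Since $\operatorname{tr}\mathbf E=0$, its diagonal part is $-\beta\chi\mathbf D$ with
$$\chi=\tfrac14\mathbb E(z_1y_1-z_2y_2)^2 .$$
If $e^\beta\ge d$, Lemma B.2(a) for the event $z=z^\kappa=e_1$, $z^{\kappa'}=0$ gives $\chi=\tilde\Omega(e^{-\beta})=\tilde\Omega(\lambda)$.

(b) Take unit $a,a'\in\mathbb R^{d_1}$ with $M^\top a=0$. By (B.1), the signal part of $\langle a,x^+\rangle$ contributes $\tilde O(\sqrt{d/d_1})$ to $a^\top\Gamma a'$. Gaussian integration by parts in the anchor noise shows that the rest equals
$$-2s^2\,\mathbb E\,\mathrm{Cov}_{k\sim\ell^f}\big(\langle WPa,Wx^k\rangle,\langle a',x^k\rangle\big).$$
W.h.p. $\|WPa\|\le\|W_\perp\|+\tilde O(\sqrt{d/d_1})$ and $\|Wx^k\|=\tilde O(1)$. Also $\ell^f_k=O(\ell^{(0)}_k)$, so $\mathbb E\sum_k\ell_k^f|\langle a',x^k\rangle|=\tilde O(\epsilon)$. This proves (b).

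(c) If $M^\top a'=0$, then $\langle a',x^k\rangle=\zeta_k\pm\text{tiny}$, and $\zeta_k$ is centered given the Gaussian views. This proves the first claim. For the second, replacing $\ell^f$ by the uniform rule changes $\Gamma$ by $\tilde O(\|W\|_F^2)$. The resulting matrix is $\frac{Np}{N+1}\big(MM^\top-\mathrm{diag}(MM^\top)\big)$, and the diagonal matrix has norm $\tilde O(d/d_1)$. ∎

### D.2 Proof of the Induction Hypothesis

We use the Gaussian singular value bound [15]: for $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt d+r)$ with probability at least $1-2e^{-r^2/2}$. With scalar concentration, it gives the following at initialization, w.h.p.:

- $\|\mathbf E\|=O(d^{-0.005})$, $\ \|\mathbf D\|=\tilde O(d^{-0.505})$ and $\|W_\perp\|=O(d_1^{-1/2})$;
- $\|w_i\|=\Theta(\sigma_0\sqrt{d_1})$ and $\|M^\top w_i\|=\Theta(\sigma_0\sqrt d)$;
- at least half of the coordinates of each $M^\top w_i$ exceed $\sigma_0/2$ in absolute value.

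Assume the hypothesis through iteration $t$.

*The orthogonal component has a negligible effect.* Its contribution to the gradient of $M^\top w_i$ is tiny relative to $\|M^\top w_i\|$. If $\|M^\top w_i\|\ge\|w_i^{(0)}\|$, this follows from item 5 and Lemma D.2(c). Otherwise, items 4 and 5 show that all neurons have norm $O(\sigma_0\sqrt{d_1})$, so $\|W\|_F^2=O(m/d_1)$. We then use the second bound of Lemma D.2(c) and $\|w_i\|\le O(\sqrt{d_1})\|M^\top w_i\|$. The last inequality also absorbs the permitted gradient errors.

Lemma D.2(a) now gives, with errors in spectral norm,
$$\beta\leftarrow\beta\big(1+2\eta(q_0(\beta)-\lambda)\pm\tilde O(\eta d^{-2})\big),\tag{D.2}$$
$$\mathbf E\leftarrow\mathbf E-\eta\beta\chi\big(\mathbf D(I+\mathbf E)+(I+\mathbf E)\mathbf D\big)\pm\tilde O(\eta d^{-2}).\tag{D.3}$$

*Item 1.* Let $c_2=\min\{0.005,(\gamma-1)/2\}$. By Lemma B.2(b), $\beta$ decreases when $e^{-\beta}\le\lambda/10$ and increases when $e^\beta\le d^{1+c_2}$. Each step changes it by $o(1)$, so item 1 persists. The same estimates show that $e^\beta\ge d$ after $\tilde O(d/\eta)$ iterations, and that
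$$e^{\beta_t}\ge d^{1+c_2}/2\qquad\text{for }t\ge d^{1.01}/\eta .\tag{D.4}$$

*Item 2.* Put $\delta_t=\|\mathbf D\|$. The diagonal of (D.3) gives
$$\delta_{t+1}\le(1-\eta\beta\chi)\delta_t+\tilde O(\eta d^{-2}).$$
After $\tilde O(d/\eta)$ iterations we have $\beta\chi=\tilde\Omega(\lambda)$. Hence $\delta_{t+1}\le\delta_0+\tilde O(1/d)+\tilde O(d^{-2}/\lambda)<\epsilon$. Summing the same recursion gives
$$\sum_{t'\le t}\eta\beta_{t'}\chi_{t'}\delta_{t'}\le\delta_0+\tilde O(\eta(t+1)d^{-2})=\tilde O(d^{-0.01}).\tag{D.5}$$
By (D.3), $\mathbf E$ therefore moves by $\tilde O(d^{-0.01})$ in total.

*Item 3.* This follows from Lemma D.2(b), since $\tilde O(\epsilon^3)\le\lambda/2$ and $\|W\|=\tilde O(1)$.

*Item 4.* Each step changes $\beta^{-1/2}M^\top w_i$ by relative error $O(\eta\beta\chi\delta_t)+\tilde O(\eta d^{-2})$. Apply (D.5).

*Item 5.* By item 3 and Lemma D.2(b), $\|(I-MM^\top)\Gamma\|$ is tiny. After weight decay, each step thus adds at most $\eta\cdot\text{tiny}\cdot\|M^\top w_i\|$ to the norm of the orthogonal component. Sum over the steps, using items 1 and 4. ∎

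### D.3 Proof of Theorem 3.3

Part (b) follows from item 4, because the initial vectors $M^\top w_i$ are Gaussian.

For (a), let $t\ge T_1$ and $w=\hat w_i$. Items 1, 4 and 5 give $\|\omega\|=\Omega(1)$. By item 4, $\Omega(d)$ coordinates of $\omega$ then have absolute value $\Omega(\epsilon)$. At zero bias,
$$\frac{\partial_{b_i}\mathrm{Obj}}{\|w_i\|}=\mathbb E\Big[\operatorname{sign}(\langle w,x^+\rangle)\Big\langle w,\ x^0-\sum_k\ell^f_kx^k\Big\rangle\Big].$$
Passing to Gaussian views has a tiny cost, because $U$ has density $O(1/s)$. By (D.1) and Cauchy–Schwarz, replacing $\ell^f$ by $\ell^{(0)}$ costs $\tilde O(\epsilon^2)$. We are left with
$$\mathbb E\big[\mathrm{sg}(\langle\omega,z\rangle)\,\langle\omega,z-z^\kappa\rangle\big],\qquad\mathrm{sg}(a):=\mathbb E\operatorname{sign}(a+\langle\omega,n\rangle+\zeta).$$

By symmetry, $\mathbb E[z-z^\kappa\mid z]$ is a nonnegative multiple of $z$. So every value of $z$ contributes a nonnegative amount. Keep only $z=e_1,\dots,e_d$ and apply Lemma B.2(b) with item 1. This gives the lower bound
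$$\tilde\Omega(\lambda)\sum_j\min\{|\omega_j|,\omega_j^2/s\}=\tilde\Omega(\lambda\sqrt d).$$
Since $\gamma<3/2$, this dominates $\tilde O(\epsilon^2)$ and the permitted gradient error. The projected update therefore returns zero.

With unmasked negatives, their noise is exactly Gaussian, with variance $\sigma^2$ in place of $s^2$. This appendix used only that their noise is centered, independent of the other views, and of scale $\tilde O(\epsilon)$, with isotropic $n^k$. So (a) and (b) are unchanged.

For (c), the logits are w.h.p. within $\tilde O(d^{-0.004})$ of the clean logits, and the weight penalty is $\tilde O(\lambda d)$. Thus $\mathrm{Obj}(f_t)\le F_0(\beta_t)+d^{-\Omega(1)}$. Since $F_0'=-dq_0\in[-5de^{-\beta},0]$, (D.4) gives $F_0(\beta_t)\le F_0(3\log d)+O(d^{-c_2})$.

Conversely, (C.3) and (B.2) give $\min\mathrm{Obj}\ge F_2(\beta)-\text{tiny}$ at the reference value of $\beta$. Jensen's inequality over the noise gives $F_2(\beta)\ge F_0(\beta)\ge F_0(3\log d)$. ∎

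## E Global Minimizers Below the Threshold

Let $3/2<\gamma<2$, so that $\ell^*=\ell^{(1)}$. Put
$$\theta=(\mu d^{3/2})^{1/2},\qquad b_*=Cs\sqrt{\log d},$$
where $C$ is a large constant. Note that $d^{-1/4}\le\theta\le d^{-\Omega(1)}$.

### E.1 A Nearly Optimal Learner

**Lemma E.1.** *Every global minimizer satisfies*
$$\sum_i\|w_i\|^2\Pi_i=O(\beta db_*)=\tilde O(\sqrt d),\qquad\mathbb E\,\mathrm{KL}(\ell^*\|\ell^f)=\tilde O(\theta^2/d).$$

*Proof.* Consider the network with the $d$ neurons $\sqrt\beta(1-b_*)^{-1}h_{b_*}(\langle M_j,x\rangle)$. Its weight penalty is $\mu\beta d(1+O(b_*))$. With probability at least $1-d^{-10}$, all coordinates of all the $n$'s are below $b_*$ in absolute value. Up to tiny errors, its logits are then
$$L_k=\beta\sum_{j:\,z_jz_j^k\ne0}\Big(z_j+\frac{n_j}{1-b_*}\Big)\Big(z^k_j+\frac{n^k_j}{1-b_*}\Big).$$

Put $\Delta_k=L_k-\beta\langle z,v^k\rangle-\beta\langle n,z\rangle/(1-b_*)$. It is centered given the codes, and is $\tilde O(\epsilon)$ w.h.p. If $z^k$ agrees with $z$ on the support of $z$, the first-order terms cancel and $\Delta_k=\tilde O(\epsilon^2)$. The other candidates have expected $\ell^{(0)}$-weight at most $dq_0=O(d\mu)$.

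The loss with logits $L_k$ exceeds $F_1(\beta)$ by
$$\mathbb E\log\sum_k\ell_k^*e^{\Delta_k-\Delta_0}\le\mathbb E\sum_k\ell_k^*\big(\Delta_k-\Delta_0+(\Delta_k-\Delta_0)^2\big).$$
The linear term would vanish with $\ell^{(0)}$ in place of $\ell^*$. So the excess is at most
$$\tilde O(\epsilon)\,\mathbb E\sum_k\ell_k^{(0)}|\Delta_k-\Delta_0|=\tilde O(\epsilon^3+\epsilon^2d\mu).$$
This is $o(\mu db_*)$ because $\gamma<2$. By (B.2), $\min\mathrm{Obj}\le\mathbb E\,\mathrm{Ent}(\ell^*)+O(\mu\beta db_*)$. Apply (C.3). ∎

### E.2 What the Logits Reveal

Fix a minimizer. Let $\omega_i,c_i,g_i,\rho_i$ be the objects of Section B.3 for the normalized neuron $i$. Let $\pi_i=g_i'(0)$ be its probability of firing on pure noise. Define $m\times d$ matrices by
$$\mathbf X=WM,\qquad\mathbf G_{ij}=\|w_i\|g_i(\omega_{ij}),\qquad\mathbf C=\mathbf X-\mathbf G .$$
A single subscript denotes a column. Since $c_i^2\le\rho_i$, Lemma E.1 gives
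$$\|\mathbf C\|_F^2+\|W_\perp\|_F^2=\tilde O(\sqrt d).\tag{E.1}$$

**Lemma E.2.**

*(a) $\sum_i\|M^\top w_i\|^2\pi_i^2=\tilde O(\theta d)$.*

*(b) $\|W\|_F^2=(1+o(1))\beta d$.*

*(c) There is a set $J$ containing all but $\tilde O(\theta d)$ atoms such that $|\langle\mathbf X_j,\mathbf X_l\rangle-\beta\mathbb 1_{j=l}|=\tilde O(\theta^{1/2})$ for all $j,l\in J$.*

*Proof.* Put $r_k=K_k-\beta\langle z,v^k\rangle$ and $\bar r=\log\sum_k\ell^*_ke^{r_k}$. With $\phi(t)=e^t-1-t$, we have $\mathrm{KL}(\ell^*\|\ell^f)=\sum_k\ell_k^*\phi(r_k-\bar r)$. The even convex function $\mathsf H(t)=\sqrt{1+t^2}-1$ satisfies $\mathsf H(t-t')=O(\phi(t)+\phi(t'))$. Since $\ell^{(0)}_k\le2\ell^*_k$ w.h.p., Lemma E.1 gives
$$\mathbb E\,\mathsf H(r_\kappa-r_{\kappa'})=\tilde O(\theta^2/d),\qquad\kappa,\kappa'\sim\ell^{(0)}.\tag{E.2}$$
We restrict (E.2) to three kinds of events from Lemma B.2(a), and apply Jensen's inequality over the noise and masks.

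(a) The event that $\kappa,\kappa'$ are distinct negatives and $z=z^\kappa=z^{\kappa'}=0$ has probability $\tilde\Omega(1)$, because $\ell^{(0)}$ is uniform when $z=0$. On it, averaging over view $\kappa'$ removes $r_{\kappa'}$, since $f$ is odd. So, given $z=z^1=0$, we have $\mathsf H(\mathbb E|K_1|)=\tilde O(\theta^2/d)$. That is, $\mathbb E|K_1|=\tilde O(\theta\epsilon)$.

Under the same conditioning, Gaussian integration by parts gives
$$s^4\sum_i\|M^\top w_i\|^2\pi_i^2=\mathbb E[K_1\langle n,n^1\rangle]\pm\text{tiny}=\tilde O(\theta\epsilon^2).$$

(b) The event $z=z^\kappa=e_j$, $z^{\kappa'}=0$ has probability $\tilde\Omega(\mu)$. On it, $r_\kappa-r_{\kappa'}$ has mean $\|\mathbf G_j\|^2-\beta\pm\text{tiny}$. These events are disjoint for different $j$, so
$$\sum_j\mathsf H(\|\mathbf G_j\|^2-\beta)=\tilde O(\sqrt d).\tag{E.3}$$
Jensen's inequality and (E.1) now give (b).

(c) For $j\ne l$, the event $z=e_j$, $z^\kappa=e_j+e_l$, $z^{\kappa'}=e_j$ has probability $\tilde\Omega(d^{-2})$. On it the mean is, up to a tiny error,
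$$T_{jl}=\sum_i\|w_i\|^2g_i(\omega_{ij})\big(g_i(\omega_{ij}+\omega_{il})-g_i(\omega_{ij})\big).$$
Hence $\sum_{j\ne l}\mathsf H(T_{jl})=\tilde O(\theta^2d)$. Let $J$ be the set of $j$ with
$$\|\mathbf C_j\|^2+\mathsf H(\|\mathbf G_j\|^2-\beta)+\sum_{l\ne j}\mathsf H(T_{jl})\le\theta .$$
By (E.1), (E.3) and $\sqrt d\le\theta^2d$, it misses $\tilde O(\theta d)$ atoms. Lemma B.3(a) gives $|T_{jl}-\langle\mathbf G_j,\mathbf X_l\rangle|\le2\|\mathbf G_j\|\|\mathbf C_l\|$. The claim follows from $\mathbf X=\mathbf G+\mathbf C$. ∎

### E.3 Proof of Theorem 3.5

**Thresholds.** Call a neuron *good* if $\|\omega_i\|^2\ge1/2$ and $\pi_i\le\theta^{1/4}$. By (E.1) and Lemma E.2(a), the other neurons have total squared norm $\tilde O(\theta^{1/2}d)$.

A good neuron has noise scale at least $s/\sqrt2=\sigma$, so
$$\Pr(\sigma|Z|>\hat b_i)\le\theta^{1/4}.\tag{E.4}$$
Thus $\hat b_i=\Omega(\sigma\sqrt{\log d})$. The upper bound in (a) follows from Lemmas E.1, E.2(b) and B.3(d).

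**Sparse features.** For a good neuron, $c_i'\ge1/3$ on $[0,\hat b_i]$. Hence
$$\rho_i(t)\ge\tfrac13\min\{t^2,\hat b_i|t|\}.\tag{E.5}$$
For $b_*\le\alpha\le1$ and $|t|\le\alpha$, this gives $t^2\le O(\alpha/b_*)\rho_i(t)$. Let $\mathbf S$ keep the entries of $\mathbf X$ with $j\in\mathcal N_i$ and set the others to zero. By Lemma E.1,
$$\|\mathbf X-\mathbf S\|_F^2\le O(\alpha\beta d)+\tilde O(\theta^{1/2}d).\tag{E.6}$$
Together with (E.1), Lemma E.2 and (B.4), this proves (b).

**Denoising.** On an unmasked sample, $\langle\hat w_i,x\rangle=a+\sigma Z$ with $a=\langle\omega_i,z\rangle$. For every $b\ge0$,
$$|h_b(a+\sigma Z)-a|\le|h_b(\sigma Z)|+\min\{|a|,2b\}.$$
For a good neuron, the first term has mean square $O(\sigma^2\theta^{1/8})$, by (E.4) and Cauchy–Schwarz. The second has mean square $\tilde O(\Pi_i/d)$, by (E.5) and Lemma B.3(d). For any neuron, both are $\tilde O(1/d)$. Summing with weights $\|w_i\|^2$ gives
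$$\mathbb E\|f(x)-\mathbf Xz\|^2=\tilde O(\theta^{1/8}).\tag{E.7}$$

**Recovering the code.** It remains to show that $\mathbf X$ has few small singular values. Take $\alpha=\theta^{1/5}$, and let $\mathbf X_J,\mathbf S_J$ consist of the columns in $J$. Let $(\lambda_k,y_k)$ be the eigenpairs of $\mathbf X_J^\top\mathbf X_J$, and put $t_k=\|\mathbf S_Jy_k\|^2$. By (E.6) and Cauchy–Schwarz,
$$\sum_k|t_k-\lambda_k|=\tilde O(\theta^{1/10}d).$$

Each row of $\mathbf S$ has at most $\alpha^{-2}$ nonzero entries. So the absolute values of the entries of $\mathbf S_J^\top\mathbf S_J$ sum to at most $\alpha^{-2}\|\mathbf S\|_F^2$. Lemma E.2(c) then gives
$$\sum_k(\lambda_k-\beta)t_k=\big\langle\mathbf X_J^\top\mathbf X_J-\beta I,\ \mathbf S_J^\top\mathbf S_J\big\rangle\le\tilde O(\theta^{1/10}d),\qquad\Big|\sum_k(\lambda_k-\beta)\Big|=\tilde O(\theta^{1/2}d).$$
In the first sum, decrease $\lambda_k$ to $\min\{\lambda_k,3\beta\}$ and then replace $t_k$ by $\lambda_k$. Subtracting $\beta$ times the second sum yields
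$$\sum_k\Big[(\min\{\lambda_k,3\beta\}-2\beta)\lambda_k+\beta^2\Big]\le\tilde O(\theta^{1/10}d).$$
Each summand is nonnegative, and equals $(\lambda_k-\beta)^2$ when $\lambda_k\le3\beta$. So $\mathbf X_J$, and hence $\mathbf X$, has at least $d-\tilde O(\theta^{1/10}d)$ singular values above one.

Let $B$ invert $\mathbf X$ on those singular directions. Then $\|B\|\le1$, and $B\mathbf X$ is an orthogonal projection of corank $\tilde O(\theta^{1/10}d)$. With (E.7) and $\mathbb Ezz^\top=pI$, we get $\mathbb E\|Bf(x)-z\|^2=\tilde O(\theta^{1/10})$. This proves (c). ∎

## F Downstream Tasks

*Proof of Corollary 3.4.* The network is linear, so a probe computes $\langle a,x\rangle$ for some $a$. Least squares gives
$$\min_a\mathbb E(y-\langle a,x\rangle)^2=\frac{\sigma^2}{\sigma^2+p}\,\mathbb Ey^2=(1-o(1))\,\mathbb Ey^2 .$$
For unit $a$ we have $|\mathbb E[\operatorname{sign}\langle a,x\rangle\mid z]|\le|\langle M^\top a,z\rangle|/\sigma$. The mean of the right side is at most $\sqrt p/\sigma=o(1)$. So the prediction has correlation $o(1)$ with the label. ∎

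*Proof of Corollary 3.6.* Use the probe $\langle w^\star,Bf(x)\rangle$. Averaged over the signs of $w^\star$, its squared error is $O(\mathbb E\|Bf(x)-z\|^2)=O(d^{-c_1})$. Markov's inequality gives the regression claim.

For classification we use Erdős's form of the Littlewood–Offord inequality [16]. It says that a sum of $r$ terms of magnitude at least $a$, with independent uniform signs, lies in $(-a,a)$ with probability $O(r^{-1/2})$. Since $\|z\|_0\to\infty$ in probability, $|\langle w^\star,z\rangle|=\Omega(1)$ with probability $1-o(1)$. A prediction with squared error $o(1)$ therefore has the correct sign with probability $1-o(1)$. ∎
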